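# Trapping versus release by a transverse field in the narrow minima of the binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum annealing is believed to train binary perceptrons by avoiding the narrow minima that dominate the classical Gibbs measure. We ask whether a transverse field can also pull the system out of such a minimum. We consider the error-counting energy with $N$ weights and random patterns, at any load below capacity, and start from a Gibbs configuration at any fixed positive temperature. We prove that there is a sharp threshold $\Gamma_*$, obtained by counting the patterns closest to the decision boundary. Below it, only $O(1)$ spins are flipped at any time up to $e^{cN}$, and smooth reverse annealing of duration $N^{-1/2}\ll T\le e^{cN}$ returns its input with probability tending to one. Above it, the number of flipped spins grows as $(\Gamma^2-\Gamma_*^2)Nt^2$, a law that we prove until this number reaches $N^{1/3}$, up to logarithms. At the same loads and temperatures, a sufficiently weak field changes the free energy only at order $\sqrt N$. The equilibrium annealing path therefore crosses a phase transition into a classical phase.

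## I. INTRODUCTION

A quantum annealer explores a classical energy landscape by means of a transverse field, which flips spins coherently. In the usual protocol the field starts large and is slowly removed. In reverse annealing [1] the device starts from a classical configuration, and the field is raised and lowered again in the hope of reaching a better one. The first protocol can succeed by avoiding the traps of the landscape, while the second has to get out of one.

The binary perceptron separates these two tasks clearly. Its typical solutions were predicted to be isolated [2,3]. This was proved for a symmetric variant in [4,5], and for the original model by Gong and Li [6]. Dynamical and replica calculations indicate that, when the energy counts errors, typical configurations stay frozen at every temperature [7,8]. Baldassi and Zecchina [9] gave analytical and numerical evidence that annealing from a large field bypasses these narrow minima and ends in rare wide ones. Their replica calculation, made in the static approximation, also predicts that the quantum state collapses onto the classical one at a small positive field. The same approximation gives a collapse in the teacher–student model [10].

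Quantum dynamics started inside a well has been studied in other models, by perturbation theory for spin glasses [11] and rigorously for systems with extensive energy barriers, such as good classical codes [12,13]. These theorems confine the state to a region of extensive radius when the perturbation is small enough. They do not locate the field at which confinement ends.

For the perceptron the question appears not to have been raised: how strong must the field be to release a configuration that already sits in a narrow minimum?

Here we find this field exactly, for Gibbs configurations at every positive temperature and every load below capacity. Flipping $k$ spins costs an energy of order $\sqrt{kN}$, and spreading the wave function over $k$ flips gains a kinetic energy of the same order. The outcome is decided by the two prefactors. The order $\sqrt{kN}$ is familiar from the isolation results [4–6]. We need its prefactor, and we show that a single prefactor holds in all directions, from one flip up to a small extensive distance.

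The same estimate proves the collapse predicted in [9], at the level of the free energy density, and gives the order of the leading correction. A classical phase at nonzero field was previously established for the quantum random energy model [14,15], whose energies are independent.

## II. ENERGY FUNCTION AND INITIAL STATES

Let $N$ be odd and $M=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform in $\{-1,1\}^N$, with the random labels absorbed into their signs. As in [9], the classical energy and the quantum Hamiltonian are

$$E(\sigma)=\sum_{\mu=1}^M\Theta(-\xi^\mu\cdot\sigma),\qquad \hat H=E(\hat\sigma^z)-\Gamma X,\qquad X=\sum_{i=1}^N\hat\sigma_i^x, \tag{1}$$

where $\Theta$ is the step function. We write $Z_\Gamma=\operatorname{Tr}e^{-\beta\hat H}$, and $G(\sigma)=e^{-\beta E(\sigma)}/Z_0$ for the classical Gibbs measure.

The capacity $\alpha_c$ is the supremum of the loads at which a zero-energy configuration exists with probability bounded away from zero. Its value is about $0.833$ [2,16], but we do not use it. **Throughout, $0<\alpha<\alpha_c$ and $0<\beta<\infty$ are fixed.**

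We draw the patterns, then draw $\sigma$ from $G$, and denote their joint law by $\mathbb P$. "With high probability" refers to $\mathbb P$ as $N\to\infty$, and $N$ is always large. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\beta$ and, where it appears, $\varepsilon$.

The quantum system is prepared in the state $|\sigma\rangle$. Let $K$ be the Hamming distance from $\sigma$, and let $P_t$ be the law of a measurement of $e^{-it\hat H}|\sigma\rangle$ in the $z$ basis. The threshold will be

$$\Gamma_*=\frac{n_+-n_-}{\sqrt{8\pi N}},\qquad n_\pm=\#\{\mu:\xi^\mu\cdot\sigma=\pm1\}. \tag{2}$$

## III. CONNECTION WITH A DRIVEN OSCILLATOR

Let $w_k$ be the mean absolute value of a sum of $k$ independent uniform signs. Then $w_0=0$,

$$w_{2m}=2m\binom{2m}{m}4^{-m},\qquad w_{2m+1}=w_{2m+2}=w_{2m}+\binom{2m}{m}4^{-m}, \tag{3}$$

and $w_k=\sqrt{2k/\pi}+O(k^{-1/2})$. Write $\sigma^S$ for $\sigma$ with the spins in $S$ reversed. The following description of a narrow minimum is proved in Appendix A.

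**Proposition 1.** *There are $\delta_0>0$ and a random variable $D\in[c,C]$ such that the remainders*
$$W_S=E(\sigma^S)-E(\sigma)-D\sqrt N\,w_{|S|}$$
*have the following properties.*

*(a) With high probability, $|W_S|\le C(k/N)^{1/5}\sqrt{kN}$ for all $S$ with $k=|S|\le\delta_0N$.*

*(b) With high probability, for all $k\le N^{1/3}$, the root mean square of $W_S$ over $|S|=k$ is at most $C(kN)^{1/4}\log N$.*

*(c) Let $R(\sigma)$ be the largest $k\le\delta_0N$ such that $E(\sigma^S)\le E(\sigma)$ for some $S$ of size $k$. Then $\mathbb P(R=k)\le e^{-c\sqrt{kN}}$ for all $k\ge1$.*

The average cost of a single flip is exactly $(n_+-n_-)(N+1)/(2N)$. Part (a) therefore gives, with high probability,

$$\Gamma_*=D/\sqrt{2\pi}+O(N^{-1/5}). \tag{4}$$

In particular $\Gamma_*$ is bounded away from zero and infinity.

Up to the remainder, the energy depends only on $K$. The operators $K$ and $X$ preserve the multiplets of total spin, defined in the gauge $\sigma=(1,\dots,1)$. A multiplet of spin $N/2-j$ has one basis vector on each sphere $K=j,\dots,N-j$. The operator $X$ connects the vectors at distances $j+k$ and $j+k+1$ with amplitude $\sqrt{(k+1)(N-2j-k)}$. In units of $\sqrt N$, this leads to the operators

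$$J_j=D\,w_{a^\dagger a+j}-\Gamma(a+a^\dagger)\quad\text{on }\ell^2(\mathbb N_0), \tag{5}$$

where $a$ is the oscillator lowering operator. The initial state is the vacuum of $J=J_0$.

At large $k$, the diagonal of $J$ is asymptotic to $2\Gamma_*\sqrt k$, while hopping can lower the energy by $2\Gamma\sqrt k$. The same competition causes the spectral collapse of the driven Jaynes–Cummings model [17], and transitions of this type are well known for unbounded Jacobi matrices [18].

The threshold is also visible at extensive distances. Rotate every spin of $|\sigma\rangle$ towards the field by a small fixed angle $\vartheta$. By Proposition 1(a), the resulting product state has energy

$$E(\sigma)+N\left[(\Gamma_*-\Gamma)\vartheta+O(\vartheta^{7/5})\right]+o(N). \tag{6}$$

Thus the extensive barrier next to $\sigma$ along this path disappears at $\Gamma_*$.

## IV. PHASE DIAGRAM: DYNAMICAL AND EQUILIBRIUM RESULTS

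Our main result concerns the evolution under the full Hamiltonian (1). It is proved in Appendices B and C.

**Theorem 1.** *Fix $\varepsilon>0$. With high probability the following hold simultaneously for all the fields and times indicated.*

*(i) Trapping. If $0\le\Gamma\le\Gamma_*-\varepsilon$, then*
$$P_t(K\ge k)\le Ce^{-ck}\qquad\text{for all }k\ge0,\quad 0\le t\le e^{cN}.$$

*(ii) Reverse annealing. Let $\gamma:[0,1]\to[0,\Gamma_*-\varepsilon]$ be of class $C^2$, with $\gamma(0)=\gamma(1)=0$ and $|\gamma'|,|\gamma''|\le1/\varepsilon$. Evolve $|\sigma\rangle$ with the field $\gamma(t/T)$ for a time $T\le e^{cN}$. The final measurement returns $\sigma$ with probability at least $1-C/(NT^2)-e^{-cN}$.*

*(iii) Release. If $\Gamma_*+\varepsilon\le\Gamma\le1/\varepsilon$, then*
$$P_t\left(\left|\frac{K}{Nt^2}-(\Gamma^2-\Gamma_*^2)\right|>\varepsilon\right)\le\varepsilon\qquad\text{for }\ \frac C{\sqrt N}\le t\le\frac1{N^{1/3}\log N}.$$
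*Moreover, for every $T\ge C/\sqrt N$, however large,*
$$\frac1T\int_0^TP_t(K\le1/\varepsilon)\,dt\le\varepsilon.$$

In (i), the perturbation has norm $\Gamma N$ and acts on every spin, yet the expected number of flipped spins is bounded independently of $N$. Part (ii) shows that slowing down the protocol does not help on subexponential time scales.

Theorem 1 makes no assumption of replica symmetry, since the threshold (2) is read directly from the configuration. It can be evaluated in two cases. Let $z$ be a standard Gaussian variable and $\Phi$ its distribution function.

**Proposition 2.** *If first $N\to\infty$ and then $\alpha\to0$, the ratio $\Gamma_*/\alpha$ tends in probability to $\pi^{-1}\tanh(\beta/2)$. At fixed $\alpha$, if the overlap $\sigma^1\cdot\sigma^2/N$ of two independent Gibbs samples tends in probability to a constant $q\in[0,1)$, then in probability*

$$\Gamma_*\to\frac{\alpha}{2\pi}\,\mathbb E_z\frac{1-e^{-\beta}}{e^{-\beta}+(1-e^{-\beta})\Phi(\sqrt q\,z)}. \tag{7}$$

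We now turn to equilibrium. Trapping of typical configurations does not settle this case, because the field favors the rare wide minima. We show in Appendix D that, at small field, their kinetic gain cannot compensate for their rarity. Let $\langle X\rangle_\Gamma$ denote the quantum thermal average of $X$.

**Theorem 2.** *There is $\Gamma_0>0$ such that, for each fixed $\Gamma\in(0,\Gamma_0]$, with high probability*

$$c\,\Gamma^2\sqrt N\le\log\frac{Z_\Gamma}{Z_0}\le C\,\Gamma^2\sqrt N,\qquad c\,\Gamma\sqrt N\le\langle X\rangle_\Gamma\le C\,\Gamma\sqrt N. \tag{8}$$

*If instead $\cosh(\beta\Gamma)>[\cosh(\beta/2)]^\alpha$, both quantities are of order $N$ with high probability. Consequently, every subsequential limit of $N^{-1}\mathbb E\log Z_\Gamma$ is constant on $[0,\Gamma_0]$ and fails to be analytic at some positive field.*

The quantity $\log(Z_\Gamma/Z_0)$ is also the relative entropy of the classical Gibbs state with respect to the quantum one. The collapse predicted in [9] therefore holds per spin, although the total relative entropy diverges as $\sqrt N$.

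## V. CONCLUSIONS

A typical narrow minimum of the perceptron withstands a transverse field up to a definite strength, set by the $O(\sqrt N)$ patterns adjacent to the decision boundary. Below that strength, tunneling out takes at least exponential time. Above it, the state starts to leave in a time of order $N^{-1/2}$. This is compatible with the efficiency of forward annealing found in [9], whose trajectories need not enter these minima.

Several questions remain open. We follow the released wave packet only to a distance of order $N^{1/3}/\log^2N$. Equation (6) suggests that it continues to extensive distances, but we have not proved this, nor that it reaches a wide minimum. Our constants are not uniform as $\beta\to\infty$. Finally, Theorem 2 determines neither the position nor the order of the equilibrium transition.

## Appendix A: Analysis of the local energy landscape by the cavity method

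We remove one pattern at a time, as in Talagrand's treatment of the perceptron [19]. We then sum the resulting estimates along a martingale in which $\sigma$ is revealed before the patterns.

### 1. Lower bound on the partition function

Let $Z^{(m)}$ be the classical partition function with $m$ patterns. By Jensen's inequality, adding a pattern lowers $\mathbb E\log Z^{(m)}$ by at least $\log[2/(1+e^{-\beta})]$. Replacing a pattern changes $\log Z^{(m)}$ by at most $\beta$. By the bounded differences inequality, a deviation of size $r$ from the mean has probability at most $2e^{-2r^2/(m\beta^2)}$.

Take $\alpha'\in(\alpha,\alpha_c)$ and $m=\lfloor\alpha'N\rfloor$. Then $Z^{(m)}\ge1$ with probability bounded away from zero, so $\mathbb E\log Z^{(m)}\ge-C\sqrt N$. Removing $m-M$ patterns and using concentration again, we find $s_0>0$ such that

$$\mathbb P(Z_0<e^{s_0N})\le e^{-cN}. \tag{A1}$$

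This is the only use of the assumption $\alpha<\alpha_c$.

### 2. Contribution of one pattern

Fix $\mu$. Let $\nu$ be the Gibbs measure without pattern $\mu$, and let $Z_{-\mu}\ge Z_0$ be its partition function. With $\mathbb E_\xi$ denoting the average over a uniform pattern, set

$$F(\xi)=\left[\int e^{-\beta\Theta(-\xi\cdot\tau)}\nu(d\tau)\right]^{-1},\qquad n=\mathbb E_\xi\left[Fe^{-\beta\Theta(-\xi\cdot\sigma)}\right],\qquad \bar F=\mathbb E_\xi[F\mid\xi\cdot\sigma=1].$$

Here $1\le F\le e^\beta$ and $1/2\le n\le e^\beta$. Since $Z_0=Z_{-\mu}/F(\xi^\mu)$, the law of $\xi^\mu$ given $\sigma$ and the other patterns has density

$$F(\xi)\,e^{-\beta\Theta(-\xi\cdot\sigma)}/n\le2e^\beta \tag{A2}$$

with respect to the uniform law. Define

$$f_S(\xi)=\Theta(-\xi\cdot\sigma^S)-\Theta(-\xi\cdot\sigma),\qquad \kappa_\mu=\frac{(1-e^{-\beta})\bar F}{\sqrt{2\pi}\,n}\in[c,C].$$

**Lemma 1.** *There is $\delta_1>0$ such that, if $Z_{-\mu}\ge e^{s_0N}$ and $1\le k=|S|\le\delta_1N$, then*

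$$\mathbb E\left[f_S(\xi^\mu)\mid\sigma,(\xi^{\mu'})_{\mu'\ne\mu}\right]=\frac{\kappa_\mu w_k}{\sqrt N}+O(k/N). \tag{A3}$$

*Proof.* Choose the gauge $\sigma=(1,\dots,1)$. All atoms of $\nu$ are at most $e^{-s_0N}$. For small $\delta_1\le1/10$, the configurations within distance $2\delta_1N$ of $\pm\sigma$ thus have $\nu$-mass at most $e^{-cN}$. Every other configuration $\tau$ has at least $\delta_1N$ entries of each sign outside $S$.

Put $y=\sum_{i\in S}\xi_i$ and $u=\sum_{i\notin S}\xi_i$. Then

$$f_S=\operatorname{sgn}(y)\,\mathbf 1\{|u|<|y|\}.$$

For $|j|\le k+1$ of the parity of $u$, let $g(\eta,j)=\mathbb E_\xi[F\mid\xi_S=\eta,\ u=j]$. Under this conditioning, and for $\tau$ as above, $\xi\cdot\tau$ is a constant plus four times a hypergeometric variable with variance at least $cN$. Its atoms are therefore $O(N^{-1/2})$. Furthermore,

$$|F(\xi)-F(\xi')|\le e^{2\beta}\,\nu\{\tau:|\xi\cdot\tau|\le|(\xi-\xi')\cdot\tau|\}.$$

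We couple $j$ to $j+2$ by reversing a uniformly chosen negative entry outside $S$. We couple $\eta$ to $\eta'$ by keeping the entries outside $S$ fixed. These couplings give

$$|g(\eta,j)-g(\eta',j')|\le\frac C{\sqrt N}\left(1+|j-j'|+\int|(\eta-\eta')\cdot\tau_S|\,\nu(d\tau)\right).$$

Now take $(\eta',j')$ from a uniform pattern conditioned to have sum $1$, so that $g(\eta',j')$ has mean $\bar F$. The product of two distinct entries of such a pattern has mean $-1/N$. Hence any signed sum of its entries over $S$ has second moment at most $2k$. For $|j|<|y|$ we obtain

$$|g(\xi_S,j)-\bar F|\le\frac C{\sqrt N}\left(\sqrt k+|y|+\int|\xi_S\cdot\tau_S|\,\nu(d\tau)\right).$$

There are exactly $|y|$ admissible values of $j$ with $|j|<|y|$. Under the uniform law, each has probability $O(N^{-1/2})$, and more precisely $\sqrt{2/(\pi N)}+O((k+j^2)N^{-3/2})$. Sum over these values and average over $\xi_S$. Using $\mathbb E_\xi|y|\,|\xi_S\cdot\tau_S|\le k$ and $\mathbb E_\xi|y|^3\le Ck^{3/2}$, we get, for either sign,

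$$\mathbb E_\xi\left[F\,\mathbf 1\{f_S=\pm1\}\right]=\frac{\bar Fw_k}{\sqrt{2\pi N}}+O(k/N).$$

The Boltzmann factor in (A2) equals $1$ when $f_S=1$ and $e^{-\beta}$ when $f_S=-1$. This proves (A3). ∎

### 3. Proof of Proposition 1

Let $\mathcal F_\mu$ be generated by $\sigma,\xi^1,\dots,\xi^\mu$, and define

$$D=\frac1N\sum_\mu\mathbb E[\kappa_\mu\mid\mathcal F_{\mu-1}],\qquad \mathcal M_S=\sum_\mu\left(f_S(\xi^\mu)-\mathbb E[f_S(\xi^\mu)\mid\mathcal F_{\mu-1}]\right).$$

The variable $D$ lies in $[c,C]$ and does not depend on $S$. Averaging (A3) over the patterns after $\mu$ gives

$$|W_S-\mathcal M_S|\le Ck+C\sum_\mu\mathbb P(Z_0<e^{s_0N}\mid\mathcal F_{\mu-1}).$$

By (A1) and Markov's inequality, the last sum is at most $1$ outside an event of probability $e^{-cN}$. Outside this event, $W_S=\mathcal M_S+O(k)$ simultaneously for all $S$ with $1\le k\le\delta_1N$.

Freedman's inequality [20] states that a martingale starting at zero, with increments bounded by $2$ and total conditional variance at most $V$, exceeds $r$ in modulus with probability at most $2\exp[-r^2/(2V+4r)]$. A uniform pattern has $f_S\ne0$ with probability $O(\sqrt{k/N})$. By (A2) we may therefore take $V=C\sqrt{kN}$, and

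$$\mathbb P\left(|\mathcal M_S|\ge\eta\sqrt{kN}\right)\le2e^{-c\eta^2\sqrt{kN}},\qquad0<\eta\le1. \tag{A4}$$

For (a), take $\eta=(k/N)^{1/5}$. The exponent is $cN(k/N)^{9/10}$, which is at least twice $k\log(eN/k)$ if $k\le\delta_0N$ and $\delta_0\le\delta_1$ is small. A union bound over $S$ concludes the proof.

For (b), take $\eta=(kN)^{-1/4}\log N$. The expected fraction of sets of size $k$ exceeding this bound is at most $2e^{-c\log^2N}$. With high probability this fraction is below $N^{-2}$ for every $k\le N^{1/3}$. Since $|W_S|\le CN$ always, these sets contribute $O(1)$ to the mean square.

For (c), take a small constant $\eta$ and decrease $\delta_0$ if necessary. Because $Dw_k\ge c\sqrt k$, the bound $|\mathcal M_S|<\eta\sqrt{kN}$ forces $E(\sigma^S)>E(\sigma)$ outside the exceptional event. Thus

$$\mathbb P(R=k)\le2\binom Nke^{-c\eta^2\sqrt{kN}}+e^{-cN}\le e^{-c'\sqrt{kN}}.\qquad∎$$

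### 4. Proof of Proposition 2

Approximate the reciprocal function uniformly on $[e^{-\beta},1]$ by a polynomial. Up to an arbitrarily small error, $n$ and $\bar F$ become linear combinations of $\nu^{\otimes r}$-averages of orthant probabilities for

$$N^{-1/2}(\xi\cdot\sigma,\ \xi\cdot\tau^1,\dots,\xi\cdot\tau^r).$$

In the case of $\bar F$, only the last $r$ coordinates enter, and $\xi$ is conditioned on $\xi\cdot\sigma=1$.

Suppose the Gibbs overlap tends to $q$. Since $\nu\le e^\beta G$ pointwise, all overlaps among $\sigma,\tau^1,\dots,\tau^r$ tend to $q$. By the central limit theorem, the displayed vector tends to $(\sqrt q\,z+\sqrt{1-q}\,z_b)_{b=0}^r$, with independent standard Gaussians $z,z_0,\dots,z_r$. Given $z$, all Boltzmann factors have the same mean, so $n\to1$.

Under the conditioning, the central limit theorem for sampling without replacement gives variances $1-q^2$ and covariances $q-q^2$. The limit is $\sqrt{1-q}\,(\sqrt q\,z+z_b)_{b=1}^r$, and so

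$$\bar F\to\mathbb E_z\left[e^{-\beta}+(1-e^{-\beta})\Phi(\sqrt q\,z)\right]^{-1}.$$

The $\kappa_\mu$ are bounded and identically distributed. Their convergence thus holds in $L^1$ and passes to $D$. Equation (4) gives (7).

For the first claim, note that $G\le2^{-N}e^{\beta M}$. By Hoeffding's inequality, overlaps are at most $2\sqrt{\alpha\beta}$ in modulus with high probability. Gaussian orthant probabilities are continuous in the covariance at the identity, so the preceding argument applies with $q=0$ in the iterated limit. ∎

## Appendix B: Real-time dynamics below the threshold

In this appendix and the next, we fix patterns and a configuration satisfying Proposition 1(a,b). By (4), after decreasing $\varepsilon$ we may replace $\Gamma_*$ with $D/\sqrt{2\pi}$. We use the time $s=t\sqrt N$ and the operator

$$\hat h=\frac{\hat H-E(\sigma)}{\sqrt N}=U-\Gamma x,\qquad x=\frac X{\sqrt N}.$$

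The edges between the spheres $K=k$ and $K=k+1$ form a biregular graph with degrees $N-k$ and $k+1$. The corresponding block of $x$ has norm at most $\sqrt{k+1}$. It follows that

$$\pm x\le2\sqrt{K+1},\qquad\|x\,\mathbf 1_{K\le k}\|\le2\sqrt{k+1}. \tag{B1}$$

Let $h$ be the restriction of $\hat h$ to the ball $K\le L=\lfloor\delta N\rfloor$, where $\delta\le\delta_0$ will be small. On this ball,

$$(1-\eta)Dw_K\le U\le(1+\eta)Dw_K,\qquad\eta=C\delta^{1/5}. \tag{B2}$$

### 1. Constant field

We use exponential weights in the manner of Agmon [21]. The Hermitian part of $e^{\theta K}he^{-\theta K}$ is $U-\Gamma\cosh\theta\,x$, and $Dw_k=2\Gamma_*\sqrt{k+1}+O(1)$. For small fixed $\delta,\theta>0$ and all $0\le\Gamma\le\Gamma_*-\varepsilon$, (B1) and (B2) give

$$\operatorname{Re}\langle e^{\theta K}f,e^{\theta K}hf\rangle\ge\left\langle e^{\theta K}f,\left(\varepsilon\sqrt{K+1}-C\right)e^{\theta K}f\right\rangle. \tag{B3}$$

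For $r\ge1$, let $\Pi_r$ be the spectral projection onto $|h|\le r$, and put $B=\|e^{\theta K}\Pi_r\|$. If $B>0$, choose a unit vector $f$ in the range of $\Pi_r$ attaining this norm. The vector $hf$ lies in the same range and has norm at most $r$, so the left side of (B3) is at most $rB^2$. By Markov's inequality, at least half of the squared norm of $e^{\theta K}f$ lies on $K\le Cr^2$. Hence $B\le e^{Cr^2}$.

Each application of $h$ increases the distance by at most one. Thus (B1) and (B2) give $\|h^m|\sigma\rangle\|\le(C\sqrt m)^m$. Taking $m$ to be a small multiple of $r^2$ yields $\|(1-\Pi_r)|\sigma\rangle\|\le Ce^{-cr^2}$. For all $s$ we conclude that

$$\|\mathbf 1_{K\ge k}\,e^{-ish}|\sigma\rangle\|\le e^{-\theta k+Cr^2}+Ce^{-cr^2}.$$

With $r^2$ a small multiple of $k$, the right side is at most $Ce^{-ck}$.

On vectors supported in the ball, $\hat h$ and $h$ differ only by hopping out of the sphere $K=L$. By Duhamel's formula, the two evolutions of $|\sigma\rangle$ differ by at most $Cs\sqrt Ne^{-cL}$. This proves Theorem 1(i). ∎

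### 2. Energy gap

For $|\Gamma|<D/\sqrt{2\pi}$, let $\mathcal E(D,\Gamma)$ be the infimum of the quadratic form of $J$ on unit vectors. Let $\mathcal E^\circ(D,\Gamma)$ be the infimum on unit vectors vanishing at $0$. The form dominates a positive multiple of $\sqrt{a^\dagger a}$ minus a constant, so both infima are attained. They are finite concave functions on this open cone, and therefore continuous.

We have $\mathcal E<\mathcal E^\circ$. For $\Gamma\ne0$, equality would produce an eigenvector vanishing at $0$, and the three-term recurrence would make it vanish everywhere. For $\Gamma=0$, the two values are $0$ and $D$. The difference is thus bounded below on the compact set $c\le D\le C$, $0\le\Gamma\le D/\sqrt{2\pi}-\varepsilon$.

For $f\perp|\sigma\rangle$, consider the sequence $\|\mathbf 1_{K=k}f\|$. The bounds on the blocks of $x$, together with (B2) and the min–max principle, show that the second eigenvalue of $h$ is at least $\mathcal E^\circ((1-\eta)D,\Gamma)$. Trial vectors that are constant on spheres and have bounded radius show that the first is at most $\mathcal E((1+\eta)D,\Gamma)+o(1)$, uniformly by compactness. For small $\delta$, the gap of $h$ is therefore at least $c$.

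### 3. Reverse annealing

We follow the standard adiabatic argument [22], using weighted norms to obtain constants independent of $N$. Primes denote derivatives with respect to $p=t/T$. Let $\phi(p)$ be the nonnegative normalized ground state of $h$ at field $\gamma(p)$, with eigenvalue $\lambda(p)\in[-C,0]$. By (B2), $\phi(0)=\phi(1)=|\sigma\rangle$.

Define $\|f\|_\pm=\|(K+1)^{\pm1/4}e^{\theta K}f\|$. Then $\|f\|\le C\|f\|_-\le C\|f\|_+$ and $\|xf\|_-\le C\|f\|_+$. If $(h-\lambda)f=g$, then (B3) gives

$$\varepsilon\|f\|_+^2\le\|f\|_+\|g\|_-+C\|e^{\theta K}f\|^2.$$

Splitting at a large constant distance bounds the last term by $\frac\varepsilon2\|f\|_+^2+C'\|f\|^2$. The gap then yields

$$\|f\|_+\le C\left(\|g\|_-+|\langle\phi,f\rangle|\right). \tag{B4}$$

Let $\chi\perp\phi$ solve $(h-\lambda)\chi=\phi'$. Apply (B4) successively to

$$\begin{aligned}(h-\lambda)\phi&=0,\\ (h-\lambda)\phi'&=-(h'-\lambda')\phi,\\ (h-\lambda)\phi''&=-(h''-\lambda'')\phi-2(h'-\lambda')\phi',\\ (h-\lambda)\chi&=\phi',\\ (h-\lambda)\chi'&=\phi''-(h'-\lambda')\chi.\end{aligned}$$

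The components of these five vectors along $\phi$ are $1$, $0$, $-\|\phi'\|^2$, $0$ and $-\langle\phi',\chi\rangle$. The numbers $\lambda'$ and $\lambda''$ are bounded by projecting the second and third equations on $\phi$. Hence all five vectors have bounded $\|\cdot\|_+$ norm.

Put $\mathcal T=T\sqrt N$. We may assume $\mathcal T\ge1$, since otherwise the claim is trivial. The vector

$$\tilde\psi(p)=e^{-i\mathcal T\int_0^p\lambda}\left(\phi+i\chi/\mathcal T\right)$$

satisfies $\|(i\partial_p-\mathcal Th)\tilde\psi\|=\|\chi'\|/\mathcal T$. Replacing $h$ with $\hat h$ adds at most $C\mathcal T\sqrt Ne^{-\theta L}$. By Duhamel's formula, the true final state is within $C/\mathcal T+C\mathcal T\sqrt Ne^{-\theta L}$ of a multiple of $|\sigma\rangle$. Squaring proves Theorem 1(ii). ∎

## Appendix C: Real-time dynamics above the threshold

We first study the operators (5). We write $K=a^\dagger a$ on $\ell^2(\mathbb N_0)$, with basis $e_0,e_1,\dots$. The parameters range over the compact set $c\le D\le C$, $\Gamma_*+\varepsilon\le\Gamma\le1/\varepsilon$. Each $J_j$ is essentially self-adjoint by Carleman's criterion, because the reciprocals of its off-diagonal entries are not summable.

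Expand $e^{-isJ_j}e_l$ in the Dyson series with respect to the hopping. Its $m$th term is supported on $K\le l+m$ and has norm at most $(2\Gamma s)^m\sqrt{(l+m)!/l!}\,/m!$. Therefore

$$\|\mathbf 1_{K\ge k}\,e^{-isJ_j}e_l\|\le Ce^{-k}\qquad\text{for }k\ge C(1+l+s^2). \tag{C1}$$

The series also shows that the evolution is continuous in the parameters, and it justifies the differentiations below.

### 1. Absence of bound states

We use the transfer matrix method for coefficients of bounded variation (see [18]). A solution of $J_ju=\lambda u$, with $\lambda$ real, satisfies

$$\begin{pmatrix}u_{k+1}\\u_k\end{pmatrix}=A_k\begin{pmatrix}u_k\\u_{k-1}\end{pmatrix},\qquad A_k=\begin{pmatrix}\dfrac{Dw_{k+j}-\lambda}{\Gamma\sqrt{k+1}}&-\sqrt{\dfrac k{k+1}}\\1&0\end{pmatrix}.$$

By (3) and Stirling's formula, along each parity class $A_k$ is a quadratic polynomial in $k^{-1/2}$ up to $O(k^{-3/2})$. Its limit has determinant $1$ and trace $2\Gamma_*/\Gamma\in(0,2)$. The products $B_m=A_{2m+1}A_{2m}$ thus have bounded variation, and their limit has two distinct nonreal eigenvalues.

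For large $m$, write $B_m=\sqrt{\det B_m}\,V_mO_mV_m^{-1}$, where $O_m$ is diagonal and unitary and $V_m$ depends smoothly on $B_m$. Then $\sum_m\|V_{m+1}^{-1}V_m-1\|<\infty$. For a nonzero solution, $|u_{2m}|^2+|u_{2m-1}|^2$ is consequently bounded below by a positive multiple of $\prod_{1\le l<m}\det B_l=m^{-1/2}$. This is not summable, so $J_j$ has no eigenvalues.

For any self-adjoint $A$, orthogonal projection $\Pi$, unit vector $f$ and $s\ge s_1>0$,

$$\frac1s\int_0^s\|\Pi e^{-irA}f\|^2dr\le\frac4{s_1}\int_0^{s_1}\|\Pi e^{-irA}\Pi\|\,dr. \tag{C2}$$

Indeed, the map $f\mapsto(\Pi e^{-irA}f)_{0\le r\le s_1}$, multiplied by its adjoint, has kernel $\Pi e^{-i(r-r')A}\Pi$. Apply Schur's test to this kernel, and cover $[0,s]$ by at most $2s/s_1$ intervals of length $s_1$.

By Wiener's theorem, the matrix elements of an evolution without eigenvalues tend to zero in mean square over time. Hence, for fixed $k$,

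$$\frac1{s_1}\int_0^{s_1}\max_{j\le k}\|\mathbf 1_{K\le k}\,e^{-irJ_j}\mathbf 1_{K\le k}\|\,dr\longrightarrow0\qquad(s_1\to\infty). \tag{C3}$$

By continuity and compactness, any prescribed accuracy in (C3) is reached, for all parameters, at one of finitely many values of $s_1$.

### 2. Velocity of the wave packet

Let $\psi_s=e^{-isJ}e_0$, and denote expectations in this state by $\langle\cdot\rangle_s$. We write $\simeq$ when the norm of the difference, averaged over $[0,s]$, tends to zero uniformly in the parameters. By (C2) and (C3), $Qe^{-isJ}f\simeq0$ for every vector $f$ of bounded norm and every tridiagonal matrix $Q$ whose entries tend uniformly to zero.

Let $\Sigma_e$ exchange $e_{2m}$ and $e_{2m+1}$ for all $m\ge0$. Let $\Sigma_o$ exchange $e_{2m+1}$ and $e_{2m+2}$, with $\Sigma_oe_0=0$. Set $Y=i(a^\dagger-a)$. Direct computation using (3) gives

$$\begin{aligned}i[J,K]&=\Gamma Y,\\ i[J,Y]&=2\Gamma-2\Gamma_*\Sigma_e+Q_1,\\ (K+1)^{-1/2}J&=2\Gamma_*-\Gamma(\Sigma_e+\Sigma_o)+Q_2,\end{aligned} \tag{C4}$$

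where $Q_1$ and $Q_2$ are tridiagonal with entries tending uniformly to zero.

Since $J\psi_s=-\Gamma e^{-isJ}e_1$, we have $(K+1)^{-1/2}J\psi_s\simeq0$. With $\rho=\Gamma_*/\Gamma$, the last identity gives

$$\Sigma_o\psi_s\simeq(2\rho-\Sigma_e)\psi_s.$$

Take squared norms. The operator $\Sigma_e$ is unitary, and $\|\Sigma_o\psi_s\|^2=1-|\langle e_0,\psi_s\rangle|^2\simeq1$. Thus $1\simeq4\rho^2-4\rho\langle\Sigma_e\rangle_s+1$, that is, $\langle\Sigma_e\rangle_s\simeq\rho$.

Put $v^2=\Gamma^2-\Gamma_*^2$. Integrating the second identity in (C4), and then the first, gives

$$\langle Y\rangle_s=\left(2v^2/\Gamma+o(1)\right)s,\qquad\langle K\rangle_s=(v^2+o(1))s^2. \tag{C5}$$

To control the variance, use

$$Y^2+(a+a^\dagger)^2=4K+2,\qquad\Gamma(a+a^\dagger)\psi_s=(Dw_K-J)\psi_s=2\Gamma_*\sqrt K\psi_s+O(1).$$

These identities imply $\Gamma^2\|Y\psi_s\|^2=4v^2\langle K\rangle_s+O(1+s)$. Hence

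$$\|K\psi_s\|\le\int_0^s\Gamma\|Y\psi_r\|\,dr=(v^2+o(1))s^2.$$

Together with (C5), this proves

$$\|(K/s^2-v^2)\psi_s\|\to0\qquad(s\to\infty), \tag{C6}$$

uniformly in the parameters.

### 3. Comparison with the finite system

Let $I$ map $e_k$ to the normalized uniform superposition on the sphere of radius $k$ for $k\le N^{1/3}$, and to zero otherwise. Suppose $s\le N^{1/6}/\log N$.

There are three contributions to $(\hat hI-IJ)\psi_s$:

- By Proposition 1(b) and (C1), the remainders $W_S$ contribute at most $CN^{-1/4}(1+s)^{1/2}\log N$.
- The difference between the hopping amplitudes contributes at most $C\|(K+1)^{3/2}\psi_s\|/N\le C(1+s)^3/N$.
- By (C1), the cutoff contributes less than any inverse power of $N$.

Integrating over time gives

$$\|e^{-is\hat h}|\sigma\rangle-I\psi_s\|\le C(\log N)^{-1/2}.$$

With (C6), this proves the first claim of Theorem 1(iii).

For the second claim, fix $k=\lfloor1/\varepsilon\rfloor$. On a ball of any fixed radius, Proposition 1(a) and the multiplet decomposition show that $\hat h$ differs by $o(1)$ in norm from a direct sum of restrictions of the $J_j$. By (B1), the Dyson bound (C1) also applies to $\hat h$, for any unit vector supported on $K\le l$. Letting first $N$ and then the radius tend to infinity, we get

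$$\|\mathbf 1_{K\le k}\,e^{-ir\hat h}\mathbf 1_{K\le k}\|\le\max_{j\le k}\|\mathbf 1_{K\le k}\,e^{-irJ_j}\mathbf 1_{K\le k}\|+o(1),$$

uniformly for bounded $r$. Now use (C3), and apply (C2) with $A=\hat h$. This completes the proof of Theorem 1. ∎

## Appendix D: Free energy at small and large $\Gamma$

### 1. Upper bound at small field

As in the random energy model [15], the idea is to bound the transverse field on separated clusters. Here clusters of every scale must be treated at once. Regard $R$ from Proposition 1(c) as a diagonal operator, and set

$$\Omega_j=\{\sigma:2^j\le R(\sigma)+1<2^{j+1}\},\qquad j\ge0.$$

Two configurations cannot be at a distance that is at most $\delta_0N$ and exceeds both of their values of $R$, since each would then have strictly higher energy than the other. If $2^{j+2}\le\delta_0N$, the set $\Omega_j$ therefore splits into classes of diameter less than $2^{j+1}$, at mutual distances greater than $\delta_0N$.

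The operator $X$ maps vectors on different classes to vectors with disjoint supports. The bound (B1) is valid around any center, so

$$\|X\mathbf 1_{\Omega_j}\|\le C\sqrt{N2^j}. \tag{D1}$$

For the remaining $j$, (D1) follows from $\|X\|=N$.

Write $f_j=\mathbf 1_{\Omega_j}f$ and $g=f-f_0$. The kernel $2^{-|j-l|/4}$ has bounded row sums, so (D1) gives

$$\langle g,Xg\rangle\le C\sqrt N\sum_{j,l\ge1}2^{-|j-l|/4}\,2^{(j+l)/4}\|f_j\|\|f_l\|\le C\langle g,\sqrt{NR}\,g\rangle.$$

Distinct points of $\Omega_0$ are more than $\delta_0N$ apart. Hence $\langle f_0,Xf_0\rangle=0$ and $\|Xf_0\|=\sqrt N\|f_0\|$. For $0\le\Gamma\le\Gamma_1$, the cross term satisfies

$$2\Gamma|\langle g,Xf_0\rangle|\le\frac{\Gamma^2}{\Gamma_1}\sqrt N\|f_0\|^2+\Gamma_1\sqrt N\|g\|^2.$$

We arrive at the operator inequality

$$\Gamma X\le\frac{\Gamma^2}{\Gamma_1}\sqrt N+C\Gamma_1\sqrt{NR},$$

with $C$ independent of $\Gamma_1$. Monotonicity of the trace of the exponential gives

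$$\frac{Z_\Gamma}{Z_0}\le e^{\beta\Gamma^2\sqrt N/\Gamma_1}\sum_\sigma G(\sigma)\,e^{C\beta\Gamma_1\sqrt{NR(\sigma)}}.$$

For a small fixed $\Gamma_1$, Proposition 1(c) shows that the last sum has expectation $1+o(1)$. It is always at least $1$, so it tends to $1$ in probability. This proves the upper bound on $\log(Z_\Gamma/Z_0)$ for $0<\Gamma\le\Gamma_1$.

### 2. Lower bound and transverse magnetization

Let $\mathcal A$ be the set of $\sigma\in\Omega_0$ whose average single-flip cost is at most $C\sqrt N$. By Proposition 1, $G(\mathcal A)\to1$ in probability. The vectors

$$\phi_\sigma=\cos\vartheta\,|\sigma\rangle+\frac{\sin\vartheta}{\sqrt N}X|\sigma\rangle,\qquad\sigma\in\mathcal A,$$

are orthonormal. When $\vartheta$ is a small constant multiple of $\Gamma$,

$$\langle\phi_\sigma,\hat H\phi_\sigma\rangle\le E(\sigma)+\sqrt N\left(C\sin^2\vartheta-\Gamma\sin2\vartheta\right)\le E(\sigma)-c\Gamma^2\sqrt N.$$

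Restricting the trace to these vectors and applying Jensen's inequality gives $Z_\Gamma\ge Z_0\,G(\mathcal A)\,e^{c\beta\Gamma^2\sqrt N}$.

The function $\ell(\Gamma)=\log(Z_\Gamma/Z_0)$ is convex, vanishes at zero, and has derivative $\beta\langle X\rangle_\Gamma$. Therefore

$$\frac{\ell(\Gamma)}\Gamma\le\beta\langle X\rangle_\Gamma\le\frac{\ell(2\Gamma)-\ell(\Gamma)}\Gamma. \tag{D2}$$

This proves (8) with $\Gamma_0=\Gamma_1/2$.

### 3. Large field

In the product eigenbasis of the $\hat\sigma_i^x$, every diagonal entry of $E$ equals $M/2$. Jensen's inequality gives $Z_\Gamma\ge(2\cosh\beta\Gamma)^Ne^{-\beta M/2}$. On the other hand, $\mathbb EZ_0=2^Ne^{-\beta M/2}[\cosh(\beta/2)]^M$. By Markov's inequality, with high probability

$$\ell(\Gamma)/N\ge\log\cosh(\beta\Gamma)-\alpha\log\cosh(\beta/2)-o(1).$$

With (D2) and $\|X\|=N$, this proves the statement at large field.

Finally, $0\le\ell(\Gamma)\le\beta\Gamma N$ always, so the bounds on $\ell/N$ pass to expectations up to $o(1)$. Any limit of $N^{-1}\mathbb E\log Z_\Gamma$ is thus constant on $[0,\Gamma_0]$ and strictly larger at large $\Gamma$. It cannot be analytic on $(0,\infty)$. This completes the proof of Theorem 2. ∎
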